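# From Joint Privacy to Billboard Privacy: A General Conversion and Applications to Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private multi-task learning (MTL) gives each client its own model while protecting every client's data from the others. The natural requirement is *joint differential privacy* (JDP), but most algorithms satisfy the more restrictive *billboard privacy* (BP), in which each model is computed from local data and one private broadcast. We ask whether an arbitrary JDP algorithm can be converted into a billboard algorithm, and at what price.

For pure privacy, the price is at most the number of bits in one client's data. If a client has $N$ possible datasets, a billboard with privacy $O(\epsilon\log N)$ reproduces the expected models of any $\epsilon$-JDP algorithm to any fixed accuracy. This holds on every input, for any number of clients and in any dimension. The conversion preserves convex Lipschitz risks, and a variant preserves the mean-regularized MTL objective with nonconvex losses.

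We also prove three limits. The factor $\log N$ is optimal up to $\log\log N$. With sparse task relationships and nonconvex losses, a Bell inequality blocks conversion even at $\epsilon=0$. For approximate JDP, the price can be polynomial in the number of clients even when each client holds one bit.

## 1 Introduction

Multi-task learning trains related models for many clients at once, often on sensitive data. A client's model has to depend on that client's data, so ordinary differential privacy (DP) is too strong. Joint differential privacy (Kearns et al., 2014) asks only that the models of all *other* clients be insensitive to those data.

Hu, Wu and Smith (2023) formulate private MTL through billboard privacy. The server posts a DP message, and each client combines it with local data. They observe that BP implies JDP, and argue that BP is harder to achieve because one message must serve every client. Aliakbarpour et al. (2024) confirm that there is a gap for particular estimation and classification problems.

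We study the converse direction: *can every jointly private algorithm be run through a billboard, for the same clients and on the same data?*

There is an obvious conversion. For each of the $m$ clients and each of its $N$ possible datasets, post the model that the client would have received. This multiplies the privacy parameter by about $mN$. We show that a factor of $\log N$ suffices. Our contributions are as follows.

- We give a conversion from any $\epsilon$-JDP algorithm to an $\epsilon'$-BP algorithm that reproduces its expected models with mean squared error $O((\epsilon\log N/\epsilon')^{1/3})$. The conversion does not need to know the loss (Section 4).
- For nonconvex losses and a task relationship matrix $\Omega$, we bound the increase in the MTL objective by $O(((\epsilon+\kappa)\log N/\epsilon')^{1/3})$. Here $\kappa$ measures how concentrated the relationships are, and $\kappa=O(1/m)$ for mean regularization (Section 4.3).
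- We show that the dependence on $N$, the term $\kappa$, and the restriction to pure privacy are each needed (Section 5).

## 2 Background and Related Work

**Billboards and joint privacy.** The billboard model is due to Hsu et al. (2014) and underlies many private personalization methods (Jain et al., 2021; Bietti et al., 2022; Hu et al., 2023). The closest work to ours is by Aliakbarpour et al. (2024). For indexed mean estimation with $D$-dimensional records and approximate privacy, they find a privacy cost of order $1/(\epsilon^2m)$ under JDP and $D/(\epsilon^2m^2)$ under BP. This gap needs each client to hold more bits than there are clients. Our Theorem 6 gives a polynomial gap, for a different problem, with one bit per client. We are not aware of an earlier general conversion whose multiplicative cost is independent of $m$.

**Short messages and private selection.** Cummings et al. (2016) turn short coordinating messages into JDP algorithms using the exponential mechanism (McSherry and Talwar, 2007). Beimel et al. (2013) characterize pure private learning by data-independent priors over hypotheses. We use the same selection step. The new part is extracting a suitable prior from an arbitrary JDP algorithm.

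**Nonlocality.** At $\epsilon=\delta=0$, JDP is the no-signalling condition, and BP is the existence of a local hidden variable model (Bell, 1964; Popescu and Rohrlich, 1994). This dictionary guides our proofs. Our conditioning argument adapts the de Finetti and product-state theorems of Brandão and Harrow (2013a,b), and is related to correlation rounding (Barak et al., 2011). Two things differ here: the algorithm may signal, and the variables we condition on are private and cannot be posted.

## 3 Multi-Task Learning Setup and Privacy Formulation

### 3.1 Problem Setup

Client $k\in[m]$ holds a dataset $x_k$ in a finite set $\mathcal X$ of size $N\ge2$. Models lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. For $W=(w_1,\dots,w_m)$, write $\|W\|_m^2=\frac1m\sum_k\|w_k\|^2$. The *expected models* of an algorithm $M$ are $\overline M(x)=\mathbb E\,M(x)$.

The multi-task relationship learning objective is

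$$F(W;x)=\frac1m\sum_k l_k(w_k;x_k)+\frac1m\sum_{j,k}\Omega_{jk}\langle w_j,w_k\rangle. \tag{1}$$

We scale it so that the losses lie in $[0,1]$ and the symmetric matrix $\Omega$ has absolute row sums at most $1$. Define

$$\kappa=\frac1m\sum_{j\ne k}\Omega_{jk}^2 .$$

Mean regularization is the case $\Omega=\frac\lambda2(I-\frac1m\mathbf 1\mathbf 1^\top)$, for which $\kappa\le\lambda^2/(4m)$. For a scaled Laplacian of a regular graph, $\kappa$ is at most the inverse of the degree.

Logarithms are natural, and $c,C$ denote positive absolute constants.

### 3.2 Privacy Formulation

An algorithm $G$ is $(\epsilon,\delta)$-DP if $\Pr[G(x)\in E]\le e^\epsilon\Pr[G(x')\in E]+\delta$ for all events $E$ and all $x,x'$ differing in one client.

**Definition 1 (Joint Differential Privacy).** $M$ is $(\epsilon,\delta)$-JDP if, for every $k$, the tuple $M(x)_{-k}$ satisfies this inequality whenever $x,x'$ differ only in client $k$.

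**Definition 2 (Billboard Privacy).** $M$ is $(\epsilon,\delta)$-BP if $M(x)_k=f_k(G(x),x_k)$ for fixed functions $f_k$ and a single run of an $(\epsilon,\delta)$-DP algorithm $G$.

Any random coins used by the clients can be included in $G$. We omit $\delta$ when it is zero.

**Why target the expected models?** By Jensen's inequality, $\overline M(x)$ is at least as good as $M(x)$ for every convex risk. It is also a fair target. The average of $r$ runs of $M$ is $(r\epsilon,r\delta)$-JDP and has mean squared distance at most $1/r$ from $\overline M(x)$.

## 4 SPB: The Synthetic Panel Billboard

Throughout this section, $M$ is any $\epsilon$-JDP algorithm with outputs in $\mathbb B^m$.

### 4.1 Algorithm

Suppose we could reveal the data and models of a small random panel of clients. Everyone else could then infer a model from the panel and their own data. Revealing a real panel is not private, so we privately select a synthetic panel that serves as well.

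Fix a default element of $\mathcal X$. For $S\subseteq[m]$, let $x^S$ agree with $x$ on $S$ and take the default value elsewhere. A *panel* is a triple $b=(S,x_S,w_S)$.

For $k\notin S$ and $z\in\mathcal X$, run $M$ on $x^S$ with entry $k$ replaced by $z$. Let $Q_k(b,z)$ be a fixed version of the conditional law of model $k$, given that the models on $S$ equal $w_S$. For $k\in S$, let $Q_k(b,z)$ be the point mass at $w_k$. Write $h_k(b,z)\in\mathbb B$ for the mean of $Q_k(b,z)$.

A parameter $\beta>0$ sets the panel size. If $\beta\ge1$, take $S=[m]$. Otherwise put $n=\lceil\beta m\rceil$, draw $t$ uniformly from $\{0,\dots,n-1\}$, and let $S$ be a uniform $t$-subset. We use two laws on panels:

- The *real panel* $\mu_x$ takes the true $x_S$, and takes $w_S$ from a run of $M(x)$.
- The *synthetic panel* $\nu$ takes uniformly random data $y_S$, and takes $w_S$ from a run of $M(y^S)$. It does not depend on $x$.

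> **Algorithm 1: SPB**
>
> **Input:** data $x$, algorithm $M$, parameters $r,\beta,\epsilon_0$.
>
> 1. The server runs $M(x)$ independently $r$ times and lets $V$ be the average.
> 2. For $\mathbf b=(b_1,\dots,b_r)$, define $h(\mathbf b,x)_k=\frac1r\sum_i h_k(b_i,x_k)$ and $L(\mathbf b)=\|h(\mathbf b,x)-V\|_m^2$.
> 3. The server posts $\mathbf b$, drawn with density proportional to $\exp(-\epsilon_0mL(\mathbf b)/8)$ with respect to $\nu^{\otimes r}$.
> 4. Client $k$ outputs $h(\mathbf b,x)_k$, which depends only on $\mathbf b$ and $x_k$.

### 4.2 Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(r\epsilon+\epsilon_0)$-BP.*

Changing one client's data can affect every entry of $V$. Joint privacy covers its effect on the other entries, and the exponential mechanism covers the client's own entry. The proof is in Appendix A.1.

### 4.3 Utility Analysis

For a real panel $b$, let $P_k(b)$ be the conditional law of $M(x)_k$ given $M(x)_S=w_S$. This law depends on everyone's data, whereas $Q_k(b,x_k)$ depends only on the panel and on $x_k$. Our main lemma shows that they are close on average.

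**Lemma 1 (Panel lemma).** *For every $x$ and every $\beta>0$,*

$$\mathrm{KL}(\mu_x\|\nu)\le m(\beta\log N+\epsilon), \tag{2}$$

$$\mathbb E_{b\sim\mu_x}\ \frac1m\sum_k\mathrm{KL}\big(P_k(b)\,\|\,Q_k(b,x_k)\big)\le\frac\epsilon\beta. \tag{3}$$

**Theorem 2 (General conversion).** *Let $\epsilon,\epsilon'>0$ and $\rho=\epsilon\log N/\epsilon'$. There is an $\epsilon'$-BP algorithm $M'$ such that, for every $x$,*

$$\mathbb E\,\|M'(x)-\overline M(x)\|_m^2\le C\rho^{1/3}.$$

Both proofs are in Appendix A.2. Jensen's inequality and the Cauchy–Schwarz inequality give the following consequence.

**Corollary 1 (Conversion under convex loss).** *For every $x$ and every convex $R:\mathbb B^m\to\mathbb R$ that is $\Lambda$-Lipschitz in $\|\cdot\|_m$,*

$$\mathbb E\,R(M'(x))\le\mathbb E\,R(M(x))+C\Lambda\rho^{1/6}.$$

**Remark (Scope of Corollary 1).** One algorithm $M'$ works for all $R$ at once. The corollary therefore covers population risks under unknown task distributions. It also covers (1) with convex Lipschitz losses and any positive semidefinite $\Omega$.

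Averaging can destroy a good solution to a nonconvex problem. In that case we select one panel by its objective value, and each client samples its model from $Q_k$.

**Theorem 3 (Conversion under nonconvex loss).** *Consider (1) with arbitrary measurable losses, and suppose $\epsilon+\kappa>0$. For every $\epsilon'>0$ there is an $\epsilon'$-BP algorithm $M'$ such that, for every $x$,*

$$\mathbb E\,F(M'(x);x)\le\mathbb E\,F(M(x);x)+C\left(\frac{(\epsilon+\kappa)\log N}{\epsilon'}\right)^{1/3}.$$

The proof is in Appendix A.3. For mean-regularized MTL with $m\ge1/\epsilon$, privacy $O(\epsilon\log N/\alpha^3)$ thus suffices to come within $\alpha$ of any given $\epsilon$-JDP algorithm on every input.

## 5 Limits of Conversion

We say that $M'$ *tracks* $M$ within $c$ if $\mathbb E\|M'(x)-\overline M(x)\|_m^2\le c$ for all $x$. The proofs for this section are in Appendices A.4–A.6.

### 5.1 Dependence on the Size of the Data

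**Theorem 4.** *Let $0<\epsilon\le1$ and $N\ge(2/\epsilon)^C$. For some $m$, there is an $\epsilon$-JDP algorithm with $d=1$ that no $\epsilon'$-BP algorithm tracks within $c$ if*

$$\epsilon'\le c\min\left\{1,\ \frac{\epsilon\log N}{\log(2/\epsilon)}\right\}.$$

Taking $\epsilon=1/\log N$ shows that the factor $\log N$ in Theorem 2 cannot be replaced by $o(\log N/\log\log N)$. The example uses lines over a finite field, whose hardness for pure private learning was shown by Feldman and Xiao (2014).

### 5.2 Sparse Task Relationships

**Theorem 5.** *Let $m$ be even, let $d$ be even and sufficiently large, and put $N=2^{d/2}$. There is an objective (1) with $2$-Lipschitz losses, positive semidefinite $\Omega$ and $\kappa=1/4$ such that:*

1. *A $0$-JDP algorithm outputs an exact minimizer on every input.*
2. *Every $(\epsilon',\delta')$-BP algorithm with $\epsilon'\le(\log N)/400$ and $\delta'\le e^{-\epsilon'}/10$ has expected excess objective at least $1/25$ on some input.*

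So the term $\kappa\log N$ cannot be dropped from Theorem 3. The example is a variant of the game of Khot and Vishnoi (2005), which Buhrman et al. (2012) used as a Bell inequality. We follow their analysis of local strategies.

### 5.3 Approximate Privacy

**Theorem 6.** *For infinitely many $m$, the following holds with $N=2$ and $d=1$. Let $0<\delta\le1/m$ and suppose $\epsilon=Cm^{-1/4}\sqrt{\log(1/\delta)}\le1$. There is an $(\epsilon,\delta)$-JDP algorithm that no $(c/\log m,\,1/m)$-BP algorithm tracks within $c$.*

Under approximate privacy, therefore, no conversion factor depending only on $N$ and the accuracy exists.

## 6 Conclusion and Future Work

Under pure privacy, a billboard can match any jointly private algorithm on convex Lipschitz risks and on mean-regularized MTL with enough clients. The cost is a factor of $O(\log N)$ in privacy. Sparse nonconvex coupling and approximate privacy each break this conclusion.

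Our conversion is not computationally efficient, and we do not know the best exponent in Theorems 2 and 3. It also remains open whether a billboard can reproduce each client's full output law at a cost independent of the model space.

## A Appendix

### A.1 Privacy Analysis: Proof of Theorem 1

We use the exponential mechanism in the following form.

**Lemma 2.** *Suppose a bounded score $L(b)$ changes by at most $\Delta$ between neighboring inputs, and $\nu$ is independent of the input. Sampling from $\pi\propto e^{-\epsilon_0L/(2\Delta)}\nu$ is $\epsilon_0$-DP. Moreover, for every probability measure $\mu$,*

$$\mathbb E_\pi L\le\mathbb E_\mu L+\frac{2\Delta}{\epsilon_0}\mathrm{KL}(\mu\|\nu).$$

The privacy claim is due to McSherry and Talwar (2007). The inequality holds because $\pi$ minimizes the right side over $\mu$, by the Gibbs variational principle, and $\mathrm{KL}(\pi\|\nu)\ge0$.

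*Proof of Theorem 1.* By composition, $V$ is $r\epsilon$-JDP. Changing one pair $(x_k,V_k)$ changes $L$ by at most $4/m$. Step 3 is therefore $\epsilon_0$-DP with respect to these pairs.

Let $x,x'$ differ at $k$, and fix an event $E$. Let $\pi_{x,V}$ be the law in Step 3, and define

$$g(V_{-k})=\inf_{v\in\mathbb B}\pi_{x',(v,V_{-k})}(E).$$

This function is measurable because $\pi_{x',V}(E)$ is continuous in $V$. Then

$$\mathbb E_x\,\pi_{x,V}(E)\le e^{\epsilon_0}\,\mathbb E_x\,g(V_{-k})\le e^{\epsilon_0+r\epsilon}\,\mathbb E_{x'}\,g(V_{-k})\le e^{\epsilon_0+r\epsilon}\,\mathbb E_{x'}\,\pi_{x',V}(E).\qquad\blacksquare$$

### A.2 Utility Analysis: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Write $P_x^S$ for the law of $M(x)_S$. If $x,y$ agree on $S$ and differ in $j$ other places, then applying JDP $j$ times gives

$$P_x^S\le e^{j\epsilon}P_y^S. \tag{4}$$

Given $S$, the synthetic panel guesses $x_S$ with probability $N^{-|S|}$. By (4) with $y=x^S$, we have $d\mu_x/d\nu\le N^{|S|}e^{\epsilon m}$. Since $|S|\le\beta m$, this proves (2).

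Clients in $S$ contribute zero to (3), so we may assume $\beta<1$. Fix an ordering $k_1,\dots,k_m$ of the clients. Put $S_t=\{k_1,\dots,k_t\}$ and

$$D_t=\mathrm{KL}\big(P_x^{S_t}\,\big\|\,P_{x^{S_t}}^{S_t}\big).$$

Then $D_0=0$, and (4) gives $D_n\le\epsilon(m-n)$.

Let $e_t$ be the expectation of $\mathrm{KL}(P_k(b)\|Q_k(b,x_k))$ for $k=k_{t+1}$ and the real panel on $S_t$. The chain rule gives

$$D_{t+1}=\mathrm{KL}\big(P_x^{S_t}\,\big\|\,P_{x^{S_{t+1}}}^{S_t}\big)+e_t\ \ge\ D_t-\epsilon+e_t.$$

The inequality uses (4), since $x^{S_{t+1}}$ and $x^{S_t}$ differ only at a client outside $S_t$. Summing yields

$$\sum_{t<n}e_t\le D_n+\epsilon n\le\epsilon m.$$

Now take the ordering and $t<n$ uniformly at random. Then $S_t$ has the law of $S$, and $k_{t+1}$ is uniform outside it. The expected divergence for a uniform client outside $S$ is thus at most $\epsilon m/n\le\epsilon/\beta$. Including the clients in $S$ can only lower the average. $\blacksquare$

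*Proof of Theorem 2.* If $\rho>1/20$, output zero. Otherwise run Algorithm 1 with

$$r=\lceil\rho^{-1/3}\rceil,\qquad\beta=r\epsilon,\qquad\epsilon_0=\epsilon'/2.$$

We have $r\epsilon/\epsilon'\le2\rho^{2/3}/\log2\le1/2$, so Theorem 1 gives $\epsilon'$-BP.

We first bound the score of $\mathbf b\sim\mu_x^{\otimes r}$, drawn independently of $V$. The mean of $P_k(b)$, averaged over $b\sim\mu_x$, equals $\overline M(x)_k$. By Pinsker's inequality, the means of two laws $P,Q$ on $\mathbb B$ have squared distance at most $4\,\mathrm{TV}(P,Q)^2\le2\,\mathrm{KL}(P\|Q)$. Jensen's inequality and (3) then give

$$\|\mathbb E\,h(\mathbf b,x)-\overline M(x)\|_m^2\le2\epsilon/\beta=2/r.$$

Each of $h(\mathbf b,x)$ and $V$ is an average of $r$ independent elements of $\mathbb B^m$, so each has variance at most $1/r$. They are independent, and $\mathbb EV=\overline M(x)$. Hence $\mathbb EL(\mathbf b)\le4/r$.

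Now apply Lemma 2 conditionally on $V$, and use (2). The posted panels satisfy

$$\mathbb EL\le\frac4r+\frac{16r(\beta\log N+\epsilon)}{\epsilon'}\le\frac4r+40r^2\rho.$$

Finally, $\mathbb E\|M'(x)-\overline M(x)\|_m^2\le2\,\mathbb EL+2/r\le330\rho^{1/3}$. $\blacksquare$

### A.3 Utility Analysis (Nonconvex): Proof of Theorem 3

Put $\rho=(\epsilon+\kappa)\log N/\epsilon'$. Since $F\in[-1,2]$, we may assume $\rho\le1$. Set $\beta=(\epsilon+\kappa)\rho^{-2/3}$.

Let $L(b)$ be the expectation of $F(W;x)$ when the $w_k\sim Q_k(b,x_k)$ are independent. Changing one pair $(x_k,w_k)$ changes $F$ by at most $5/m$, so $L$ has sensitivity $5/m$. The server posts one panel using Lemma 2 with parameter $\epsilon'$, and the clients sample independently from $Q_k(b,x_k)$. This algorithm is $\epsilon'$-BP, and (2) gives

$$\mathbb EF(M'(x);x)\le\mathbb E_{\mu_x}L+10(\beta\log N+\epsilon)/\epsilon'. \tag{5}$$

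Define $L^*(b)$ like $L(b)$, but with independent $w_k\sim P_k(b)$. Replace the laws one client at a time and apply Pinsker's inequality and (3). This gives

$$\mathbb E_{\mu_x}L\le\mathbb E_{\mu_x}L^*+5\sqrt{\epsilon/(2\beta)}. \tag{6}$$

It remains to account for the correlations in $W\sim M(x)$. Let $b$ be the real panel from this run, and put $u_k=\sum_{j\ne k}\Omega_{jk}w_j$. The terms of $F$ involving a single client are unaffected, so

$$\mathbb EF(W;x)-\mathbb EL^*(b)=\frac1m\sum_k\mathbb E\big\langle w_k-\mathbb E[w_k\mid b],\ u_k-\mathbb E[u_k\mid b]\big\rangle. \tag{7}$$

This is zero if $\beta\ge1$. Otherwise condition on $|S|=t$, and write $\kappa_k=\sum_{j\ne k}\Omega_{jk}^2$.

For $t\ge1$, the vector $\frac mt\sum_{j\in S\setminus\{k\}}\Omega_{jk}w_j$ is a function of $b$. Given $W$, it is an unbiased estimate of $u_k$ with variance at most $m\kappa_k/t$. For $t=0$, we have $\|u_k\|^2\le m\kappa_k$. Conditional expectation minimizes squared error, so in both cases

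$$\mathbb E\big[\|u_k-\mathbb E[u_k\mid b]\|^2\ \big|\ t\big]\le m\kappa_k/\max(t,1).$$

By the Cauchy–Schwarz inequality, the absolute value of (7) is at most

$$\frac1n\sum_{t<n}\sqrt{\frac{m\kappa}{\max(t,1)}}\le3\sqrt{\frac{m\kappa}n}\le3\sqrt{\frac\kappa\beta}.$$

Combining this with (5) and (6) bounds the increase in the objective by $32\rho^{1/3}$. $\blacksquare$

### A.4 Proof of Theorem 4

Let $\eta=\epsilon/2$ and $m=\lceil C_1\log(2/\epsilon)/\epsilon\rceil$ for a large constant $C_1$. Choose a prime $p\in[\sqrt N/2,\sqrt N]$ and disjoint sets $I_1,\dots,I_m\subset\mathbb F_p$ of size $s=\lfloor p/m\rfloor$. Client $k$ interprets its data, through a fixed surjection, as a point of $I_k\times\mathbb F_p$. Taking $C$ large makes $m^3/p$ as small as we wish and ensures $s\ge2N^{1/4}$.

**The JDP algorithm.** Call $T\subseteq[m]$ *eligible* if $|T|\ge2$ and $T$ is the set of all clients on some line. Give each eligible set weight $e^{\eta|T|}$, and each singleton weight $A=e^{2\eta}/\eta$. Sample $T$ in proportion to these weights and output $w_k=\mathbf 1\{k\in T\}$.

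The clients other than $k$ see $U=T\setminus\{k\}$. The total weight of this view is as follows.

- If $|U|\ge2$, it is nonzero exactly when $U$ is the set of all clients other than $k$ on some line. This condition does not involve $x_k$. When it holds, the weight is $e^{\eta|U|}$ or $e^{\eta(|U|+1)}$.
- If $|U|=1$, it is $A$ or $A+e^{2\eta}=A(1+\eta)$.
- If $U=\emptyset$, it is $A$.

Changing $x_k$ therefore changes each weight, and their sum, by a factor of at most $e^\eta$. The algorithm is $\epsilon$-JDP.

**The lower bound.** Draw a uniform affine function $\ell:\mathbb F_p\to\mathbb F_p$ and a uniform subset $T\subseteq[m]$. Independently, each $k\in T$ receives a uniform point on the graph of $\ell$ over $I_k$. Each other client $k$ receives a uniform point of $I_k\times\mathbb F_p$.

With probability at least $1-m^3/p-e^{-m/18}$, we have $|T|\ge m/3$ and every collinear triple lies in $T$. In that case $T$ has weight at least $e^{\eta m/3}$, while all other sets together have weight $O(m^2/\eta)$. So $\mathbb E\|\overline M(x)-\mathbf 1_T\|_m^2$ can be made smaller than any given constant.

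Suppose a billboard algorithm with $\epsilon'\le1$ tracks $M$ within a small enough $c$. Round its outputs at $1/2$. Some client $k$ then recovers $\mathbf 1\{k\in T\}$ with error probability at most $1/100$.

Let $Z(G)$ be the set of points on which that client's rounded output is $1$. Let $a$ be its density in $I_k\times\mathbb F_p$, and let $a_\ell$ be its density in the graph of $\ell$ over $I_k$. Draw a fresh test point, either uniform or on the graph, and substitute it for $x_k$ in the input to $G$. Privacy gives

$$\mathbb E[a+1-a_\ell]\le e\big(\Pr[\text{error}\mid k\notin T]+\Pr[\text{error}\mid k\in T]\big)\le2e/100.$$

By Markov's inequality, $\Pr[a_\ell-a\ge1/2]\ge1/2$.

If $G$ is instead run on a fixed input, it is independent of $\ell$. The values of $\ell$ are uniform and pairwise independent, so Chebyshev's inequality bounds the same probability by $1/s$. Group privacy gives $1/2\le e^{m\epsilon'}/s$. Hence $\epsilon'\ge(\log N)/(4m)$. $\blacksquare$

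### A.5 Proof of Theorem 5

By the Gilbert–Varshamov bound, for large even $d$ there is a linear code $\mathcal C\subset\mathbb F_2^d$ of dimension $d/2$ and minimum distance at least $d/10$. Let $\mathcal X$ be its set of cosets, so that $N=|\mathcal C|$. Putting the code in systematic form shows that every coset contains a word of Hamming weight at most $d/2$.

Write $v(a)=((-1)^{a_i})_i/\sqrt d$, and define

$$l_k(w;x)=\min\Big\{1,\ 2\min_{a\in x}\|w-v(a)\|\Big\}.$$

Pair the clients, and let $\Omega$ have the block $\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ on each pair. A pair with data $x,x'$ contributes to $mF$ the cost

$$l(w;x)+l(w';x')+\tfrac12\|w-w'\|^2.$$

Let $a\in x$ and $a'\in x'$ be such that $v(a)$ and $v(a')$ are nearest to $w$ and $w'$. The last term is $2$-Lipschitz in each argument on $\mathbb B$, so

$$\text{cost}\ \ge\ \min\{1,\ 2|a+a'|/d\}. \tag{8}$$

**The JDP algorithm.** Independently for each pair, let $z$ be a word of least weight in the coset $x+x'$. Draw $a$ uniformly from $x$, and output $v(a)$ and $v(a+z)$. The cost is $2|z|/d\le1$, which is optimal by (8). Each client's word is uniform on its own coset, whatever its partner holds. The algorithm is therefore $0$-JDP.

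**The lower bound.** Independently for each pair, draw $u$ uniformly from $\mathbb F_2^d$ and $\xi$ with independent Bernoulli$(1/100)$ entries. Set $x=u+\mathcal C$ and $x'=u+\xi+\mathcal C$. Two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10) states that sets $A,A'$ of densities $\alpha,\alpha'$ satisfy

$$\Pr[u\in A,\ u+\xi\in A']\le(\alpha\alpha')^{1/(1+\varrho)},$$

where $\varrho=0.98$ is the correlation of the noise.

For a fixed broadcast, the nearest words $a(x)$ and $a'(x')$ select one word from each coset. They thus form sets $A,A'$ of density $1/N$. Given $x$ and $\xi$, the word $u$ is uniform in $x$, so

$$\Pr[a+a'=\xi]=N\Pr[u\in A,\ u+\xi\in A']\le N^{-1/99}.$$

Replacing both clients' data by default values makes the broadcast independent of $(u,\xi)$. Group privacy therefore bounds this probability for the actual broadcast by

$$e^{2\epsilon'}N^{-1/99}+(1+e^{\epsilon'})\delta'\le1/5+o(1).$$

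With probability $1-o(1)$ we have $|\xi|\le d/50$, and then the optimal cost is at most $2/50$. If also $a+a'\ne\xi$, then $a+a'+\xi$ is a nonzero codeword. This forces $|a+a'|\ge4d/50$, so the cost is at least $8/50$ by (8).

There are $m/2$ pairs. The expected excess objective is at least $\frac12\cdot\frac6{50}\cdot(\frac45-o(1))\ge\frac1{25}$. $\blacksquare$

### A.6 Proof of Theorem 6

The algorithm uses propose-test-release (Dwork and Lei, 2009). The lower bound adapts the fingerprinting argument of Dwork et al. (2015).

Let $K$ be a large power of two, $n=\lceil C_1\log K\rceil$, $m=2nK$, and $\tau=1/100$. Each group $j\in[K]$ has $n$ *reporters* with bits $y_{ji}\in\{\pm1\}$ and $n$ *askers* with bits $z_{ji}\in\{0,1\}$. An asker is *active* if its bit is $1$.

Let $H$ be a symmetric orthogonal Hadamard matrix with entries $\pm K^{-1/2}$. Put $\hat\phi=H\bar y$, where $\bar y_j$ is the mean of the reporters in group $j$. One reporter changes each $\hat\phi_j$ by at most $\Delta=2/(n\sqrt K)\le3/\sqrt m$. The *margin* of an asker in group $j$ is $|\hat\phi_j|$.

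**The JDP algorithm.** Let $u(x)$ be the largest integer $r\ge0$ such that at least $r$ active askers have margin at most $2\tau-r\Delta$. This statistic has sensitivity $1$. Put $L=(2/\epsilon)\log(1/\delta)$, and test whether

$$u(x)+\mathrm{Lap}(2/\epsilon)\le L.$$

If the test passes, each active asker in group $j$ independently receives a random sign with mean $\frac12\,\mathrm{clip}_{[-1,1]}(\hat\phi_j/\tau)$. Every other output is zero.

The test is $(\epsilon/2)$-DP. An asker's bit affects other clients only through the test, so it remains to consider changing a reporter.

If $u(x)>2L$, the test passes with probability at most $\delta$, and the privacy inequality follows.

Otherwise, at most $2L$ active askers have margin at most $2\tau-(2L+1)\Delta$. Our choice of $\epsilon$ ensures $2L\Delta/\tau\le\epsilon/2$ and $(2L+2)\Delta\le\tau$. The remaining active askers therefore have the same output law on both inputs. For each exceptional asker, both output probabilities lie in $[1/4,3/4]$ and change by at most $\Delta/(4\tau)$. Together these askers add privacy loss at most $2L\Delta/\tau\le\epsilon/2$. The algorithm is $(\epsilon,\delta)$-JDP.

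**Accuracy forces correlation.** Draw $\theta$ uniformly from $[-1,1]^K$ and set $\phi=H\theta$. Given $\theta$, draw all bits independently with $\mathbb Ey_{ji}=\theta_j$ and $\Pr[z_{ji}=1]=s(\phi_j)$, where

$$s(t)=\mathrm{clip}_{[0,1]}(|t|/\tau-3).$$

For large $C_1$, Hoeffding's inequality gives $\|\hat\phi-\phi\|_\infty<\tau$ with probability $1-o(1)$. On that event $u(x)=0$, and each active asker in group $j$ has expected output $(\frac12-o(1))\,\mathrm{sign}\,\phi_j$.

Suppose an $(\epsilon',1/m)$-BP algorithm with $\epsilon'\le1$ tracks $M$ within $c$. Define

$$t_j=\frac1n\sum_i f_{ji}(G,1)\in[-1,1],$$

where $f_{ji}$ is the function used by asker $(j,i)$. The vector $t$ depends only on the broadcast. When $|\phi_j|\ge4\tau$, all askers in group $j$ are active, so

$$\frac1K\sum_j\mathbb E\Big[\mathbf 1\{|\phi_j|\ge4\tau\}\big(t_j-\tfrac12\mathrm{sign}\,\phi_j\big)^2\Big]\le4c+o(1).$$

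We have $\mathbb E\phi_j^2=1/3$ and $\mathbb E\phi_j^4\le1/3$, so Hölder's inequality gives $\mathbb E|\phi_j|\ge1/3$. For small $c$, it follows that

$$\frac1K\,\mathbb E\langle t,\phi\rangle\ge\frac16-6\tau-\sqrt{\frac{4c+o(1)}3}\ge\frac1{20}. \tag{9}$$

**Privacy limits correlation.** Put $v=Ht$ and $D=\mathrm{diag}(1-\theta_j^2)$. Integration by parts gives

$$\mathbb E\langle t,\phi\rangle=\mathbb E\langle v,\theta\rangle=\frac12\,\mathbb E\sum_j(1-\theta_j^2)\,\frac{\partial}{\partial\theta_j}\mathbb E[v_j\mid\theta].$$

Fix $\theta$. For a client $k$ and a bounded function $g$ of the broadcast, let $\nabla_kg$ be the change in $\mathbb E[g\mid\theta]$ when that client's bit is set to $1$ rather than to its other value. Applying DP to the positive and negative parts of $g$ gives

$$|\nabla_kg|\le2\epsilon'\,\mathbb E\big[|g|\ \big|\ \theta\big]+2\|g\|_\infty/m. \tag{10}$$

The expectation $\mathbb E[v_j\mid\theta]$ is multilinear in the bit probabilities, which are Lipschitz in $\theta$. By the chain rule, for almost every $\theta$ the sum over $j$ above equals

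$$\sum_{\text{reporters }(j,i)}\tfrac12\nabla_{ji}(Dv)_j\ +\sum_{\text{askers }(j,i)}s'(\phi_j)\,\nabla_{ji}(HDv)_j.$$

Both $Dv$ and $HDv$ have Euclidean norm at most $\sqrt K$. Their $\ell_1$ norms are thus at most $K$, and their entries are at most $\sqrt K$ in absolute value. Since $|s'|\le1/\tau$, inequality (10) yields

$$\frac1K\,\mathbb E\langle t,\phi\rangle\le Cn\big(\epsilon'+\sqrt K/m\big)=Cn\epsilon'+o(1).$$

Comparing with (9) gives $\epsilon'=\Omega(1/n)=\Omega(1/\log m)$. $\blacksquare$
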